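# Nested Valid Cycles and the Existence of Compatible OSPF Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Routing patterns in an OSPF network are described by shortest path graphs (SP-graphs), and link weights producing exactly these patterns are called compatible. Broström and Holmberg proved that a valid cycle, formed by two SP-graphs, rules out compatible weights.

We prove the same conclusion from a strictly weaker hypothesis, the presence of a *nested* valid cycle. Such a cycle can be found combinatorially in time $O(m^2n^2(m+n))$ for $m$ SP-graphs on $n$ nodes. For three SP-graphs in a network without a $K_4$ minor, the new test is exact. We also determine when the original test is exact. In a connected network with two-way links, it is exact for all families of $m$ SP-graphs if and only if $m\le2$, or $m=3$ and there is no $K_{2,3}$ minor, or $m\ge4$ and there is no cycle of length at least four. Finally, in general networks the instances that pass the new test are as hard as linear programming feasibility, even for three trees of depth two.

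**Key words:** OSPF, compatible weights, valid cycles, graph minors, linear programming.

## 1 Introduction

An OSPF router forwards traffic along all paths that are shortest under the link weights. A planner often starts from the other end, with a family of SP-graphs, and needs weights that produce them. When there are none, the planner wants to know which routes are in conflict.

Broström and Holmberg [3, Theorem 2] showed that a valid cycle is such a conflict, and gave a polynomial method for finding one. One of their 163 test instances had neither a valid cycle nor compatible weights, and they left instances of this kind for further study. These instances are our subject.

Valid cycles are developed further in [5] and [6], the latter with faster search methods and non-spanning SP-graphs. Conflicts among three or more SP-graphs are studied in [4] and [7]. We recall from this line of work both the case of two SP-graphs and conflicts made of parallel paths between two nodes. We claim neither as new, but have not been able to check [4] and [7] in detail. For unique shortest paths, Bodwin [2] gives an exact infinite list of forbidden subsystems, with a recognition method that solves a linear program. Undirected graphs in which every consistent all-pairs path system is realizable are studied in [8] and [12]. Lin [11] shows that the required weights grow from polynomial to exponential size when a third root is added.

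We make three contributions.

- We strengthen the theorem of [3] for all networks and any number of SP-graphs (Theorems 1 and 2). The new polynomial test finds conflicts that need arbitrarily many independent cycles. It is exact for three SP-graphs in networks without a $K_4$ minor (Theorem 3).
- For every $m$, we characterize the connected networks with two-way links in which the converse of the theorem of [3] holds (Theorem 4).
- We reduce linear programming feasibility, with only linear growth in size, to instances of three trees that pass the new test (Theorem 5).

Section 2 fixes the model. Sections 3 and 4 present nested valid cycles and a method for finding them. Sections 5 and 6 contain the converse results, section 7 gives examples, and section 8 treats the remaining instances. Section 9 concludes the paper.

## 2 Problem formulation

Let $G=(N,A)$ be a directed graph with $n$ nodes and no loops or parallel arcs. Opposite arcs are allowed. The underlying simple undirected graph is $H$, and its edges are called *links*.

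An *SP-graph* is a subset of $A$ without directed cycles. It is an *out-graph* if one node, the root, reaches every node through it, and an *out-tree* if it is also a tree. In [3], SP-graphs must be connected and spanning. Our positive results do not need this, and all our counterexamples consist of out-graphs.

Given SP-graphs $A_1,\dots,A_m$, we say that *compatible weights exist* if the following system from [3] is feasible:

$$
\begin{aligned}
w_{ij}+\pi^l_i-\pi^l_j&=0 &&\forall (i,j)\in A_l,\ \forall l,\\
w_{ij}+\pi^l_i-\pi^l_j&\ge1 &&\forall (i,j)\in A\setminus A_l,\ \forall l,\\
w_{ij}&\ge1 &&\forall (i,j)\in A.
\end{aligned}\tag{P1}
$$

For out-graphs, this says that $A_l$ consists of exactly the arcs on shortest paths from its root. By scaling, the weights may be taken to be integers.

We first eliminate the weights. Let $L(i,j)=\{l:(i,j)\in A_l\}$, and call $(i,j)$ *used* if this set is nonempty.

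**Definition 1** A potential $p:N\to\mathbb R^m$ is *admissible* if, for every used arc $(i,j)$, the largest coordinates of $p_j-p_i$ are exactly those in $L(i,j)$.

**Lemma 1** Compatible weights exist if and only if there is an admissible potential.

**Proof:** In any solution of P1, $\pi$ is admissible. Conversely, let $p$ be admissible. Put $w_{ij}=\max_l(p^l_j-p^l_i)$ on used arcs, and one more than this on unused arcs. The slack $w_{ij}+p^l_i-p^l_j$ is then zero on $A_l$ and positive elsewhere.

The weight of a directed cycle is the sum of its slacks for $l=1$, which is positive because $A_1$ is acyclic. Hence there is $h:N\to\mathbb R$ with $w_{ij}+h_i-h_j>0$ on all arcs. Use these numbers as weights and put $\pi^l=p^l-h$. The slacks are unchanged, and scaling gives a solution of P1. □

The next lemma turns partial patterns into out-trees. We write $e_l$ for the $l$th unit vector.

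**Lemma 2** Let $B_1,\dots,B_m$ be acyclic arc sets, each with at most one arc entering any node. Add nodes $r_1,\dots,r_m$. Form $A_l$ from $B_l$ by adding an arc from $r_l$ to every other node, old or new, that no arc of $B_l$ enters. Then each $A_l$ is an out-tree, and any potential on the old nodes extends so that Definition 1 holds on all new arcs.

**Proof:** Following the entering arcs of $A_l$ backwards always leads to $r_l$. For the extension, take $p_{r_l}=-\Lambda e_l$ with $\Lambda$ large. □

For $a\ne b$, let $D^0_{ab}$ be the directed graph formed by the arcs of $A_a$ and the reversed arcs of $A_b$. An arc of $D^0_{ab}$ is *eligible* if it comes from an arc lying in only one of $A_a$ and $A_b$. A *valid cycle* is a directed cycle in some $D^0_{ab}$ that contains an eligible arc. This restates Definition 2 of [3]. Since SP-graphs are acyclic, a valid cycle has at least three nodes.

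A function $g:N\to\mathbb R$ *fits* such a graph if it increases strictly along eligible arcs and is constant along the other arcs.

**Lemma 3** If $D^0_{ab}$ contains no valid cycle, then some function fits it.

**Proof:** Non-eligible arcs come in opposite pairs, so they lie inside strong components. Eligible arcs do not. Number the components in topological order. □

## 3 Nested valid cycles

For a potential $p$, consider

$$\Delta(u,v;a,b)=(p^a_v-p^a_u)-(p^b_v-p^b_u).$$

This quantity is additive in the nodes and also in the indices:

$$\Delta(u,z;a,b)+\Delta(z,v;a,b)=\Delta(u,v;a,b)=\Delta(u,v;a,c)+\Delta(u,v;c,b).$$

A valid cycle exploits only the first identity. We use the two alternately.

**Definition 2** The graph $D^{k+1}_{ab}$ is obtained from $D^k_{ab}$ as follows. Suppose that $u\ne v$, $c\notin\{a,b\}$, and that there is a walk from $u$ to $v$ in $D^k_{ac}$ and another in $D^k_{cb}$. For every such pair of walks, add a *shortcut* from $u$ to $v$. It is eligible if at least one of the two walks contains an eligible arc. A *nested valid cycle* is a closed walk in some $D^k_{ab}$ that contains an eligible arc.

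We keep at most one eligible and one non-eligible arc from $u$ to $v$, so the process stabilizes at graphs $D_{ab}$. By induction on $k$, $D^k_{ba}$ is the reverse of $D^k_{ab}$, and non-eligible arcs come in opposite pairs. Valid cycles are the case $k=0$.

**Lemma 4** Let functions $g_{ab}=-g_{ba}$ fit the graphs $D^0_{ab}$. Suppose that for every two nodes $u,v$ the relation

$$a\succeq b\iff a=b\ \text{ or }\ g_{ab}(v)\ge g_{ab}(u)$$

is transitive. Then there is no nested valid cycle.

**Proof:** We show by induction that $g_{ab}$ fits $D^k_{ab}$. The two walks behind a shortcut from $u$ to $v$ give $a\succeq c$ and $c\succeq b$. Each relation is strict exactly when its walk contains an eligible arc. By transitivity $a\succeq b$, and this is strict exactly when the shortcut is eligible. Finally, a graph fitted by a function has no closed walk through an eligible arc. □

**Theorem 1** If there is a nested valid cycle, then no compatible weights exist.

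**Proof:** If $p$ is admissible, then $g_{ab}=p^a-p^b$ fits $D^0_{ab}$. The relation in Lemma 4 compares the coordinates of $p_v-p_u$, so it is transitive. Apply Lemmas 1 and 4. □

**Comments:** Definition 2 adapts path consistency from constraint programming [13]. Systems of orders like those in Lemma 4 occur, without ties, as acyclic systems of permutations [1].

## 4 A method for finding nested valid cycles

The method stores records $(u,v,a,b,\varepsilon)$. Such a record states that $D_{ab}$ has a nonempty walk from $u$ to $v$, with an eligible arc if $\varepsilon=1$ and without one if $\varepsilon=0$.

1. **Initialization:** Store and queue the record of each arc of each $D^0_{ab}$.
2. **Choice of record:** If the queue is empty, report that there is no nested valid cycle and stop. Otherwise remove a record $R$ from it.
3. **Cycle check:** If $R$ has the form $(u,u,a,b,1)$, report a nested valid cycle and stop.
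4. **Joining walks:** Whenever $R$ and a stored record are, in either order, $(u,z,a,b,\varepsilon)$ and $(z,v,a,b,\varepsilon')$, produce $(u,v,a,b,\max(\varepsilon,\varepsilon'))$.
5. **Adding shortcuts:** Whenever they are, in either order, $(u,v,a,c,\varepsilon)$ and $(u,v,c,b,\varepsilon')$ with $u\ne v$ and $a\ne b$, produce $(u,v,a,b,\max(\varepsilon,\varepsilon'))$.
6. **Updating:** Store and queue each produced record that is new. Go to 2.

**Theorem 2** The method decides whether a nested valid cycle exists in time $O(m^2n^2(m+n))$.

**Proof:** Every stored record is true, by induction. If the queue empties, the stored records are closed under steps 4 and 5. By induction on $k$, they then include the record of every nonempty walk in every $D^k_{ab}$. There are at most $2m^2n^2$ records. Each is queued at most once and has $O(m+n)$ possible partners, which are looked up in a table. □

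If each record points to the two that produced it, the conflict can be traced back to arcs of the SP-graphs.

## 5 Three SP-graphs in series-parallel networks

Let $m=3$, with indices read modulo 3. A *sign cone* is a nonempty subset of $\mathbb R^3$ obtained by prescribing the signs ($+$, $0$ or $-$) of some of the forms $x^a-x^b$. We call a form positive, or zero, on a set if it is so at every point of the set.

**Lemma 5** A finite sum of sign cones is a sign cone. A form $x^a-x^b$ is zero on the sum if and only if it is zero on every summand. It is positive on the sum if and only if it is positive or zero on every summand, and positive on at least one.

**Proof:** Modulo constant vectors, we are in a plane in which the three lines $x^a=x^b$ form six rays. The sign cones are the origin, the open rays, the three lines, the open convex sectors and half-planes bounded by these rays, and the plane. These are exactly the relative interiors of the cones generated by subsets of the six rays. The relative interior of a sum of convex sets is the sum of their relative interiors, which proves the first claim.

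Every summand has the origin in its closure. Thus a form that is nonnegative on the sum is nonnegative on every summand. A nonnegative linear form on a relatively open convex set is either zero or positive on it. The other claims follow. □

**Theorem 3** Let $m=3$ and let $H$ have no $K_4$ minor. Then compatible weights exist if and only if there is no nested valid cycle.

**Proof:** By Theorem 1, it suffices to construct an admissible potential when there is no nested valid cycle.

Write $u\prec_{ab}v$ if $D_{ab}$ has a walk from $u$ to $v$ with an eligible arc, and $u\approx_{ab}v$ if it has one without. For $u\ne v$, let $K(u,v)$ be the set of $x\in\mathbb R^3$ such that

$$x^a>x^b\ \text{ whenever }u\prec_{ab}v,\qquad x^a=x^b\ \text{ whenever }u\approx_{ab}v.$$

Note that $K(v,u)=-K(u,v)$.

Fix $u$ and $v$, and put $a\succeq b$ if $a=b$, $u\prec_{ab}v$ or $u\approx_{ab}v$. The shortcuts make this a preorder. If $a\ne b$ and $a\succeq b\succeq a$, then $D_{ab}$ has walks from $u$ to $v$ and back, and no such walk contains an eligible arc. So the strict part of the preorder is given by $\prec$, and its ties by $\approx$.

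Linear extensions of the preorder now show that $K(u,v)$ is nonempty. They also show that a form $x^a-x^b$ is positive on it only if $u\prec_{ab}v$, and zero on it only if $u\approx_{ab}v$.

For distinct $u,z,v$ we claim that

$$K(u,v)\subseteq K(u,z)+K(z,v).\tag{1}$$

By Lemma 5, the right side is defined by the forms that are positive or zero on it. If $x^a-x^b$ is one of them, then $D_{ab}$ has corresponding walks from $u$ to $z$ and from $z$ to $v$. Joining these walks shows that the form has the same sign on $K(u,v)$. This proves (1).

A graph with at least two nodes and no $K_4$ minor is a spanning subgraph of a 2-tree. A 2-tree is built from one edge by repeatedly adding a node $z$ adjacent to both ends of an existing edge $\{u,v\}$. We choose $p$ in this order, keeping $p_v-p_u\in K(u,v)$ on every edge. The first edge is possible since its cone is nonempty, and each later step is possible by (1).

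If $(u,v)\in A_a$, then $u\approx_{ab}v$ for the other indices $b\in L(u,v)$, and $u\prec_{ab}v$ for $b\notin L(u,v)$. Hence $p$ is admissible. □

## 6 When valid cycles are sufficient

We now ask where the original condition already decides the problem. Two small networks must be handled first.

Consider a cycle in $H$ with a chosen forward direction. Let $P_l$ be the set of its links that $A_l$ uses forwards, and $Q_l\supseteq P_l$ the set that $A_l$ does not use backwards. The forward cycle lies in $D^0_{ab}$ exactly when $Q_b\subseteq P_a$.

**Lemma 6** Let $H$ be a triangle and let $m$ be arbitrary. If there is no valid cycle, then there is an admissible potential.

**Proof:** Let $E$ be the set of the three links. Acyclicity gives $P_l\ne E$ and $Q_l\ne\emptyset$. As there is no valid cycle,

$$Q_b\subseteq P_a\ \Longrightarrow\ P_a=Q_a=P_b=Q_b.\tag{2}$$

Call $S\subseteq E$ *low* if it is contained in some $P_l$, and *high* if it contains some $Q_l$. Put $\sigma(S)=0$ if $S$ is both, $\sigma(S)=-1$ if it is only low, and $\sigma(S)=1$ if it is not low. Then $\sigma(\emptyset)=-1$, and (2) gives the following.

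- If $S\subsetneq T$ and $\sigma(S)\ge0$, then $\sigma(T)=1$.
- If $P_l=Q_l$, then $\sigma(P_l)=0$. Otherwise $\sigma(P_l)=-1$ and $\sigma(Q_l)=1$.

For a link $e$, with $f,f'$ the other two, define

$$
t_e=\begin{cases}1+\sigma(\{e\})&\text{if }\sigma(\{e\})\ge0,\\[2pt]
\frac12+\frac18\bigl(\sigma(\{e,f\})+\sigma(\{e,f'\})-\sigma(\{f,f'\})\bigr)&\text{otherwise.}\end{cases}
$$

All $t_e$ are positive. We claim that $\sum_{e\in S}t_e-1$ has the sign $\sigma(S)$ for every $S$. This is clear for $|S|\le1$. For larger sets containing a link of the first kind, it follows from the first property above. A pair of links of the second kind has sum $1+\sigma(S)/4$. Three such links have sum at least $9/8$, and $\sigma(E)=1$.

Set $x^l_e=t_e$ on $P_l$, $x^l_e=0$ outside $Q_l$, and $x^l_e=\theta_lt_e$ on $Q_l\setminus P_l$. By the second property, we can choose $\theta_l\in(0,1)$ so that $\sum_ex^l_e=1$. Subtract the all-ones vector from one of the three vectors $x_e$. They then sum to zero, and they are the forward increments of an admissible potential. □

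**Lemma 7** Let $g_1,g_2,g_3$ be real functions on at most four points. Suppose that between any two points their increments are all zero or include both signs. Then there are functions $f_1,f_2,f_3$ with sum zero such that $f_c$ orders the points exactly as $g_c$ does, including ties.

**Proof:** Merge points on which all three functions agree. Let $C_c$ be the convex cone of functions ordering the points as $g_c$ does. If $0\notin C_1+C_2+C_3$, separation gives a vector $\nu\ne0$ that is nonnegative on the closure of each $C_c$. Thus $\nu$ has total sum zero, nonnegative sum on every set $\{g_c\ge t\}$, and nonpositive sum on every set $\{g_c\le t\}$.

Take any $u,v$ with $\nu(u)>0>\nu(v)$. Some $c$ has $g_c(u)<g_c(v)$. The set $\{g_c\ge g_c(v)\}$ must contain a positive point $u'$, and $\{g_c\le g_c(u)\}$ must contain a negative point $v'$. So

$$g_c(v')\le g_c(u)<g_c(v)\le g_c(u').$$

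Hence there are two positive and two negative points. Moreover, $(u,v)$ is the only pair in which $g_c$ places a positive point strictly below a negative one. Each of the four positive-negative pairs therefore needs its own index $c$, which is impossible. □

**Theorem 4** Let $H$ be connected, and let $G$ contain both arcs of every link. For each $m$, the following are equivalent.

(a) Any $m$ SP-graphs without a valid cycle have compatible weights.

(b) Any family of at most $m$ out-trees with distinct roots and without a valid cycle has compatible weights.

(c) Either $m\le2$, or $m=3$ and $H$ has no $K_{2,3}$ minor, or $m\ge4$ and $H$ has no cycle of length at least four.

**Proof:** *(a) implies (b).* Repeat a tree if there are fewer than $m$.

*(c) implies (a).* The case $m=1$ is trivial. For $m=2$, take $p=(g,0)$ with $g$ from Lemma 3.

For $m\ge3$, delete the links with no used arc. It suffices to treat each block of the remaining graph, since potentials can be translated to agree at cut nodes. For a single link $\{i,j\}$, let $p^l_j-p^l_i$ be $1$, $-1$ or $0$ according as $A_l$ contains $(i,j)$, $(j,i)$ or neither. If $m\ge4$, every other block is a triangle, and Lemma 6 applies.

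Let $m=3$, and choose $g_c$ fitting $D^0_{c,c+1}$. Along a used arc $(u,v)$, the three increments of the $g_c$ are all zero if $L(u,v)=\{1,2,3\}$. Otherwise $L(u,v)$ contains some $c$ but not $c+1$, and some $c'+1$ but not $c'$, so both signs occur. In either case

$$K'(u,v)=\{x:\ \operatorname{sgn}(x^c-x^{c+1})=\operatorname{sgn}(g_c(v)-g_c(u))\text{ for all }c\}$$

is nonempty. A potential with $p_v-p_u\in K'(u,v)$ on all links is admissible.

We use the standard fact that a 2-connected graph without a $K_{2,3}$ minor is $K_4$ or outerplanar. For $K_4$, apply Lemma 7 and choose $p$ with $p^c-p^{c+1}=f_c$.

An outerplanar block is built from one link, face by face. Each step adds a path $u=v_0,\dots,v_k=v$ with new inner nodes between the ends of an existing link. Suppose that $x^c-x^{c+1}$ has constant sign on $\sum_iK'(v_{i-1},v_i)$. By Lemma 5, the increments of $g_c$ along the path do not have opposite signs, and their total has that constant sign. Hence

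$$K'(u,v)\subseteq\sum_iK'(v_{i-1},v_i),$$

so the potential extends over the new path.

*(b) implies (c) for $m=3$.* If $H$ has a $K_{2,3}$ minor, it contains a subdivision of $K_{2,3}$. This consists of internally disjoint paths $R_1,R_2,R_3$ between two nodes $u,v$, where each $R_l$ has an inner node $r_l$. Let $A_l$ consist of

- $R_l$, directed away from $r_l$;
- $R_{l-1}$ without its link at $v$, directed away from $u$;
- $R_{l+1}$ without its link at $u$, directed away from $v$.

Attach the other nodes of $H$ by a common forest, directed away from the subdivision. This gives three out-trees.

In $D^0_{l,l+1}$, all arcs on the two end links of $R_l$ point towards $u$ or $v$. All arcs on the end links of $R_{l+1}$ point away from $u$ or $v$. Neither path can be traversed, so there is no valid cycle.

However, $R_{l+2}$ is a walk from $u$ to $v$ in $D^0_{l,l+1}$ with eligible arcs. The walks for $l=1,2$ give an eligible shortcut from $u$ to $v$ in $D^1_{13}$, and the reversed walk for $l=3$ closes it. By Theorem 1, no compatible weights exist.

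*(b) implies (c) for $m\ge4$.* Let $C$ be a cycle with four distinct consecutive nodes $s,t,u,v$, in forward order. Choose a connected spanning subgraph $H'$ whose only cycle is $C$. For a node $r$, let $\bar r$ be the nearest node of $C$ in $H'$. Define $A_r$ by directing one of two trees away from $r$:

- $H'-\{s,t\}$ if $\bar r\in\{u,v\}$ (first type);
- $H'-\{u,v\}$ otherwise (second type).

Then $P_r$ is the forward path from $\bar r$ to $s$ for the first type, and from $\bar r$ to $u$ for the second. The set $Q_r$ is $P_r$ together with the omitted link.

A valid cycle would have to be $C$, and would require $Q_b\subseteq P_a$ for some $a,b$. If $a$ and $b$ have the same type, the omitted link prevents this. If only $a$ is of the first type, the link $\{t,u\}$ prevents it. If only $b$ is, the link leaving $v$ forwards prevents it. So there is no valid cycle.

Let $W^+$ and $W^-$ be the total weights of the forward and backward arcs of $C$. The trees $A_s$ and $A_u$ route from $s$ to $u$ and from $u$ to $s$ forwards. Comparing with the backward routes and adding gives $W^+<W^-$. The trees $A_t$ and $A_v$ route from $t$ to $v$ and from $v$ to $t$ backwards, which gives $W^-<W^+$. Thus these four trees have no compatible weights. □

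**Comments:** The last construction supplies an out-tree for every node. So the condition in (c) for $m\ge4$ is also the exact condition when each router prescribes one out-tree.

## 7 Some examples

The three trees in the proof of Theorem 4 already show that Theorem 1 is strictly stronger than the theorem of [3]. Our first example shows that nested valid cycles also reach beyond every conflict with a bounded number of independent cycles.

**Example 1.** *For every $d\ge1$ there are three out-trees with a nested valid cycle, such that every infeasible subsystem of P1 involves all arcs of a subgraph with $2^d$ independent cycles.*

Let $\{a,b,c\}=\{1,2,3\}$. The graph $\Gamma_0(a,b)$ has terminals $u,v$, an inner node $z$, and arcs $(u,z)\in B_a$ and $(v,z)\in B_b$. To form $\Gamma_{d+1}(a,b)$, put $\Gamma_d(a,c)$ and $\Gamma_d(c,b)$ in parallel from $u$ to a new node $y$, followed by $\Gamma_0(a,b)$ from $y$ to $v$. By induction, $\Gamma_d(a,b)$ has $2^d-1$ independent cycles, and gives a walk from $u$ to $v$ in $D^d_{ab}$ with an eligible arc.

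Consider the set of values of $p_v-p_u$ over admissible potentials. Series composition adds these sets, and parallel composition intersects them. By Lemma 5 and induction, the set for $\Gamma_d(a,b)$ is $\{x^a>x^b\}$.

After deletion of any one arc, the set is $\mathbb R^3$. This is clear for $d=0$, and when the deleted arc lies in the final copy of $\Gamma_0$. Otherwise, by induction, the set is the sum of $\{x^a>x^b\}$ and one of $\{x^a>x^c\}$, $\{x^c>x^b\}$. That sum is $\mathbb R^3$.

Now identify the terminals of $\Gamma_d(1,2)$ and add roots by Lemma 2. There is a nested valid cycle, and the old arcs form $2^d$ independent cycles. Omitting the constraints of any one old arc makes P1 feasible, by Lemmas 1 and 2.

The next two examples show that Theorem 3 fails for four SP-graphs, and for treewidth three.

**Example 2.** Take the four trees $A_s,A_t,A_u,A_v$ of Theorem 4 on a cycle of length four, and number them $1,2,3,4$. They have no compatible weights. Choose functions with the node orders on the left below. They fit the graphs $D^0_{ab}$, and induce the index orders on the right.

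| Function | Node order | Node pair | Index order |
|---|---|---|---|
| $g_{12}$ | $s=v<t=u$ | $(s,t)$ | $1>4>3>2$ |
| $g_{34}$ | $t=u<s=v$ | $(t,u)$ | $1=2>3=4$ |
| $g_{13}$ | $s<t=v<u$ | $(u,v)$ | $3>2>1>4$ |
| $g_{24}$ | $t<s=u<v$ | $(s,v)$ | $1=2>3=4$ |
| $g_{14}$ | $s<t<u<v$ | $(s,u)$ | $1>2=4>3$ |
| $g_{23}$ | $t<s<v<u$ | $(t,v)$ | $2>1=3>4$ |

By Lemma 4, there is no nested valid cycle.

**Example 3.** This is the hexagon figure of web geometry. Take the wheel with hub $o$ and rim $r_1,t_2,r_3,t_1,r_2,t_3$. Put $(t_l,o)$ and $(o,r_l)$ in both SP-graphs other than $A_l$. For $j\ne k$, put $(r_j,t_k)$ in $A_j$ and $A_k$. The potential $q_o=0$, $q_{r_l}=-e_l$, $q_{t_l}=e_l$ is admissible. Now remove $(r_2,t_1)$ from $A_1$. Each $A_l$ is still an out-graph with root $r_l$.

Suppose that $p$ is admissible and $p_o=0$. Write $f=(p^1-p^2,\,p^2-p^3,\,p^3-p^1)$. Each arc lying in two SP-graphs makes one coordinate of $f$ equal at its ends. Hence, for some $\alpha$, the values of $f$ at $r_2,t_3,r_1,t_2,r_3,t_1$ are successively

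$$(\alpha,-\alpha,0),\ (0,-\alpha,\alpha),\ (-\alpha,0,\alpha),\ (-\alpha,\alpha,0),\ (0,\alpha,-\alpha),\ (\alpha,0,-\alpha).$$

Thus $p^1-p^2$ is equal at $r_2$ and $t_1$. This contradicts $(r_2,t_1)\in A_2\setminus A_1$, so no compatible weights exist.

On the other hand, take $g_{ab}=q^a-q^b$, but lower $g_{12}(t_1)$ by $1/2$ and keep $g_{21}=-g_{12}$. These functions fit the graphs $D^0_{ab}$. Between any two nodes, the original increments of $g_{12},g_{23},g_{31}$ are integers that include both signs. Both signs survive the change, so the relation in Lemma 4 is transitive. There is no nested valid cycle.

## 8 The remaining instances

In general networks, the instances not settled by Theorem 1 contain all of linear programming. Reductions of this kind are known for two-commodity flow [10]. Comparing roots at a common sink of a three-layer network is also the device behind the weight bounds in [11].

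The *size* $s$ of an integer system $Mx\le\beta$ is its number of rows and columns plus the total number of binary digits of its nonzero entries.

**Theorem 5** From a system $Mx\le\beta$ of size $s$ one can construct, in logarithmic space, a network with $O(s)$ nodes and arcs and three out-trees of depth two with the following properties. There is no nested valid cycle, and compatible weights exist if and only if the system is feasible. In particular, the existence problem is P-complete even for such instances.

**Proof:** We first rewrite the system in four steps, each preserving feasibility and infeasibility.

*Step 1: strict inequalities.* Replace the system by

$$t\beta_i+\epsilon-M_ix>0\quad\forall i,\qquad \epsilon>0,\qquad t-4^s\epsilon>0.$$

A solution of the original system gives a solution with $t=1$ and $\epsilon$ small. If the original is infeasible, Farkas' lemma gives a vertex $y$ of $\{y\ge0:\ y^TM=0,\ y^T\beta=-1\}$. All subdeterminants of $(M\ \beta)$ are at most $2^s$ in absolute value, so $\sum_iy_i\le s2^s\le4^s$. Combining the new rows with multipliers $y$ gives $4^s\epsilon>t$, a contradiction.

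*Step 2: three terms.* Call a variable or its negative a *literal*. All left sides can be computed from literals by $O(s)$ additions: build each term by doubling and adding according to its binary digits, then add the terms. No addition has two opposite literals as operands.

For each addition, with operands $\lambda,\mu$, introduce a new variable $y$ as its result and require $\lambda+\mu-y>0$. For the final result $\lambda$ of each row, require $\lambda+\lambda+\lambda>0$. In a solution of the new system each result is at most its exact value, so the old rows hold. Conversely, take $y=\lambda+\mu-\eta$ throughout, with $\eta>0$ small.

*Step 3: no minus signs.* Replace the literals $x$ and $-x$ by variables $x^+$ and $x^-$. Add a variable $o$, the inequality $o+o+o>0$, and $x^++x^-+o<0$ for every $x$. A new solution gives an old one through $x=x^+$, since $x^-<-x^+$. Conversely, take $x^+=x$, $x^-=-x-2\eta$ and $o=\eta$, with $\eta>0$ small.

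Every inequality now declares a sum of three variables to be *positive* or *negative*. A positive and a negative inequality share at most one variable.

*Step 4: three colours.* Replace each variable $y$ by copies $y_1,y_2,y_3$, where $y_c$ has colour $c$. Replace each inequality on $y+y'+y''$ by the three inequalities of the same sign on $y_c+y'_{c+1}+y''_{c+2}$. Solutions pass in one direction by copying and in the other by averaging. Each inequality now has one variable of each colour. A positive and a negative inequality still share at most one variable.

*The network.* Make a node for every variable and every inequality. Let $V_c$ be the variables of colour $c$, and $Z$ the inequalities. Suppose that $z\in Z$ has variables $u_c\in V_c$. Put $(u_c,z)$ in $B_c$ if $z$ is negative, and in $B_{c+1}$ if $z$ is positive. Lemma 2 completes these sets to three out-trees of depth two.

Given an admissible $p$, put $\xi(u)=p^c_u-p^{c+1}_u$ for $u\in V_c$. If $z$ is negative, then $p^c_z-p^{c+1}_z>\xi(u_c)$ for all $c$, and adding gives $\sum_c\xi(u_c)<0$. If $z$ is positive, all these inequalities are reversed. So $\xi$ solves the system.

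Conversely, let $\xi$ be a solution. For $u\in V_c$, set $(p^c_u,p^{c+1}_u,p^{c+2}_u)=(\xi(u),0,\Lambda)$. For $z\in Z$, let $S=\sum_c\xi(u_c)$ and choose $p_z$ with

$$p^c_z-p^{c+1}_z=\xi(u_c)-S/3\qquad(c=1,2,3).$$

This is possible since the right sides sum to zero. In $p_z-p_{u_c}$, coordinate $c$ minus coordinate $c+1$ equals $-S/3$. Coordinate $c+2$ is the smallest when $\Lambda$ is large. So $p$ is admissible on the old arcs, and Lemma 2 extends it to the roots.

*No nested valid cycle.* Define a strict partial order $<_c$ with five layers, from bottom to top:

$$\{r_c\},\qquad V_{c+2},\qquad V_c\cup Z\cup\{r_{c+2}\},\qquad V_{c+1},\qquad\{r_{c+1}\}.$$

Within layers, the only relations are these: for each $u\in V_c$, the positive inequalities containing $u$ lie below $u$, which lies below the negative ones containing $u$. Every arc of $D^0_{c,c+1}$ goes upwards in $<_c$.

We claim that any two nodes are either ordered oppositely by two of the three orders, or comparable in at most one of them. There are four cases.

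- The root $r_c$ is least in $<_c$ and greatest in $<_{c-1}$.
- A node of $V_c$ lies below every non-root node outside $V_c$ in $<_{c+1}$, and above it in $<_{c+2}$.
- Two nodes of $V_c$ are never comparable.
- Two inequalities are comparable in $<_c$ only if they have different signs and share their variable of colour $c$. This happens for at most one $c$.

Consequently, $v<_{c+1}u$ and $v<_{c+2}u$ together imply $u<_cv$. A shortcut from $u$ to $v$ in $D^{k+1}_{c,c+1}$ comes from walks from $v$ to $u$ in $D^k_{c+1,c+2}$ and $D^k_{c+2,c}$. By induction, all arcs of $D_{c,c+1}$ go upwards in $<_c$. So there is no nested valid cycle.

The construction has size $O(s)$ and needs only counters into the input. Feasibility of linear inequalities is P-complete [9], and P1 can be solved in polynomial time. □

## 9 Conclusions

Nested valid cycles give a necessary condition for compatible weights that is strictly stronger than the one in [3], and they can be found without linear programming. The condition is sufficient for three SP-graphs in networks without a $K_4$ minor. Theorem 4 describes exactly the connected two-way networks in which ordinary valid cycles suffice. By Theorem 5, a method that settles all remaining instances of three trees would also decide general systems of linear inequalities of comparable size.

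We have not tested the method computationally. It also remains to find all networks in which nested valid cycles decide the problem for three SP-graphs. By Theorem 4, this class contains $K_4$, so it is larger than the class in Theorem 3.

## Bibliography

[1] F. Ardila and C. Ceballos. Acyclic systems of permutations and fine mixed subdivisions of simplices. arXiv:1111.2966.

[2] G. Bodwin. On the structure of unique shortest paths in graphs. *SODA*, 2019. arXiv:1804.09745.

[3] P. Broström and K. Holmberg. Determining the non-existence of compatible OSPF weights. Linköping University.

[4] P. Broström and K. Holmberg. On the extremal structure of an OSPF related cone. *Vietnam Journal of Mathematics* 35, 2007.

[5] P. Broström and K. Holmberg. Valid cycles: A source of infeasibility in open shortest path first routing. *Networks* 52, 2008.

[6] P. Broström and K. Holmberg. Compatible weights and valid cycles in non-spanning OSPF routing patterns. *Algorithmic Operations Research* 4:19–35, 2009.

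[7] M. Call. *Shortest Path Routing Modelling, Infeasibility and Polyhedra*. PhD thesis, Linköping University, 2012.

[8] D. Cizma and N. Linial. Geodesic geometry on graphs. arXiv:2007.13782.

[9] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters* 8:96–97, 1979.

[10] A. Itai. Two-commodity flow. *Journal of the ACM* 25:596–611, 1978.

[11] P. Lin. How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources. arXiv:2612.47681.

[12] Z. Liu, W. Zhang and X. Li. Structural characterization and recognition of metrizable graphs. arXiv:2612.08585.

[13] U. Montanari. Networks of constraints: Fundamental properties and applications to picture processing. *Information Sciences* 7:95–132, 1974.
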